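# When Fair Assignment Under a Bounded Cost Needs Grid Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair clustering under a bounded cost, each point has one of $H$ colors, and unfairness is minimized subject to a budget $U$ on the clustering cost. For the group utilitarian objective, Esmaeili, Brubach, Srinivasan and Dickerson assign points to centers by a grid search that solves $O((1/\epsilon)^{H-1})$ linear programs. We show that this exponent is optimal up to an additive constant. Under the Strong Exponential Time Hypothesis, their guarantee needs time $(1/\epsilon)^{H-4-o(1)}$ for every fixed $H\ge17$, even with $O(\epsilon^{-6})$ points and only large clusters. We then determine exactly how much extra cost allows a running time of the form $f(H)\,\mathrm{poly}(n,1/\epsilon)$. For $k$-center, the lower bound holds at every cost below $3U$, while one linear program suffices at $3U$. For $k$-median and $k$-means, every constant factor above 1 suffices. The lower bound rests on a construction in which three auxiliary colors evaluate an arbitrary monotone formula in the violations of the other colors.

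## 1 Introduction

A common fairness requirement in clustering asks that each demographic group, or *color*, make up a prescribed share of every cluster [6]. This can be arbitrarily expensive. Esmaeili et al. [9] therefore fix a budget on the clustering cost and look for the fairest clustering within it. Their algorithm picks centers without looking at the colors and then solves an assignment problem.

The running time of the assignment step depends sharply on the fairness objective. To minimize the largest violation over the $H$ colors to accuracy $\epsilon$, it solves $O(\log(1/\epsilon))$ linear programs (LPs). To minimize the sum of the colors' violations, which is the *group utilitarian* objective, it solves $O((1/\epsilon)^{H-1})$ of them. The authors show that the underlying constraint set is not convex, but this does not rule out a faster method. Neither does their hardness result, which concerns errors of less than one point per cluster. Their algorithm concedes such errors anyway.

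**Our Contributions.** We prove that the exponent of $1/\epsilon$ must be $H-O(1)$ under the Strong Exponential Time Hypothesis (SETH). The same guarantee is W[2]-hard in $H$, and for unbounded $H$ it is NP-hard at every fixed $\epsilon<1/2$. For each of $k$-center, $k$-median and $k$-means, we find exactly the cost factors at which the SETH and W[2] lower bounds hold. Along the way we obtain the bi-criteria clustering guarantee of [9] in time polynomial in $H$, with the same cost factor and a smaller additive error. Appendix A contains all proofs.

## 2 Related Work

Proportional constraints on clusters were introduced by Chierichetti et al. [6] and extended to many colors by Bercea et al. [4] and Bera et al. [3]. Bercea et al. proved that exactly fair $k$-center assignment is NP-hard to approximate below 3, and the hardness results of [9] build on that reduction. We borrow its bipartite graph metric. The hardness there comes from integrality, whereas ours persists when rounding errors are negligible. Cheng et al. [5] recently proved a tight lower bound for fractional fair $k$-means. In their problem the proportion bounds are fixed, and the difficulty is the choice of centers.

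Hakim et al. [10] compute the whole cost–fairness Pareto front for given centers in time $O(kn^{H(k-1)})$. Other algorithms that avoid violations are parameterized by both $k$ and $H$ [2] or take time $n^{O(H)}$ [7]. Zhang et al. [12] weight violations by cluster size, which gives a different objective with a linear relaxation. We know of no earlier lower bound on the dependence on $H$ in the guarantee of [9].

Our Lemma 6.1 refines the routing argument of [3, 4, 9], which moves whole clusters to nearby centers. We split each cluster instead, using the standard gluing of couplings from optimal transport, and this lets us prescribe the new cluster sizes. We also use the barycentric spanners of Awerbuch and Kleinberg [1].

## 3 Preliminaries

Let $\mathcal C$ be a set of $n$ points in a metric $d$. Each point has a color from a set $\mathcal H$ of size $H$. Color $h$ has point set $\mathcal C^h$ and proportion bounds $0<\beta_h\le\alpha_h<1$.

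A *fractional assignment* to a set of centers $S$ is a matrix $x\ge0$ with $\sum_{i\in S}x_{ij}=1$ for every point $j$. It is an *assignment* if it is integral. Cluster $i$ has size $s_i(x)=\sum_jx_{ij}$. The cost is $(\sum_{i,j}d^p(i,j)x_{ij})^{1/p}$, with $p=1$ for $k$-median and $p=2$ for $k$-means. For $k$-center, $p=\infty$, the cost is the largest distance in the support of $x$.

We say that $x$ *meets* a vector $\Delta$ if
$$(\beta_h-\Delta_h)\,s_i(x)\le\sum_{j\in\mathcal C^h}x_{ij}\le(\alpha_h+\Delta_h)\,s_i(x)\qquad\text{for all } i\in S,\ h\in\mathcal H.\tag{1}$$
The *violation vector* of $x$ is the least $\Delta\ge0$ that it meets, and its utilitarian value is $\mathrm{Util}(x)=\sum_h\Delta_h$. The *peak* $P_h$ is the largest share of color $h$ in a non-empty cluster, so $\Delta_h\ge P_h-\alpha_h$. For a vector $t$ and a set $T$ we write $t(T)=\sum_{h\in T}t_h$.

**Fact 3.1** (network flow rounding [4]). *A fractional assignment can be rounded in polynomial time, without increasing its cost, so that each cluster size and each color count in each cluster becomes its floor or ceiling.*

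In a rounded cluster of size $\bar s>0$, every share therefore moves by at most $2/\bar s$. It moves by at most $1/\bar s$ if the fractional size was an integer.

## 4 Approximation Schemes Under a Bounded Cost

In *fair assignment under a bounded cost* (**FABC**), we are given $k$ centers and a feasible budget $U$. We minimize $\mathrm{Util}$ over assignments of cost at most $U$. In *fair clustering under a bounded cost* (**FCBC**), we also choose the at most $k$ centers. In either problem, $\mathrm{OPT}$ is the optimal value, and $L(U)$ is the least size of a non-empty cluster in any solution of cost at most $U$.

For a rational constant $\rho\ge1$, a **$\rho$-scheme** takes an FABC instance and $\epsilon\in(0,1]$ and returns an assignment with
$$\text{cost}\le\rho U\qquad\text{and}\qquad\mathrm{Util}\le\mathrm{OPT}+H\Big(\epsilon+\frac2{L(U)}\Big).$$
The assignment algorithm of [9] is a 1-scheme.

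Call the pair $(p,\rho)$ **tight** if $p=\infty$ and $\rho<3$, or if $p\in\{1,2\}$ and $\rho=1$. Theorems 5.2, 6.2 and 6.3 give our main result.

**Theorem 4.1.** *If $(p,\rho)$ is tight and SETH holds, every $\rho$-scheme with running time $f(H)(1/\epsilon)^{e(H)}n^c$ has $e(H)\ge H-4-6c$ for all $H\ge17$. If $(p,\rho)$ is not tight, there is a $\rho$-scheme with running time $H^{O(H)}\mathrm{poly}(n,1/\epsilon)$.*

| Cost factor | $k$-center | $k$-median, $k$-means |
|---|---|---|
| $\rho=1$ | exponent $H-\Theta(1)$ | exponent $H-\Theta(1)$ |
| $1<\rho<3$ | exponent $H-\Theta(1)$ | $H^{O(H)}\mathrm{poly}(n,1/\epsilon)$ |
| $\rho\ge3$ | one LP | one LP |

## 5 Hardness Under a Tight Cost Bound

A *threshold formula* over a set $\mathcal V$ is a binary tree of AND and OR nodes. Its leaves are *atoms* $[t(T)\ge\theta]$, where $T\subseteq\mathcal V$, $\theta\in[0,1]$, and $t\in\mathbb R_{\ge0}^{\mathcal V}$ is the input. The *width* of an atom is 1. Widths add at an OR node, and an AND node takes the larger width of its children.

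The next theorem shows that the near-optimal solutions of FABC can encode any such formula.

**Theorem 5.1.** *Let $(p,\rho)$ be tight. Let $\Phi$ be a threshold formula with $\ell$ atoms, width at most $\omega$, depth at most $N$, and thresholds that are multiples of $1/N$. Put*
$$H=|\mathcal V|+3,\qquad\eta=\frac1{20000\,\omega N},\qquad\Lambda=\frac H\eta.$$
*There is an FABC instance with colors $\mathcal V\cup\{a,b,z\}$, with $n=O(\ell\Lambda^4)$ points and $L(U)\ge4\Lambda$, constructible in time $O(n^2)$, such that:*

**(a)** *If some $t\ge0$ with $t(\mathcal V)=1$ satisfies $\Phi$, then $\mathrm{OPT}\le\frac14+\frac Hn$.*

**(b)** *Suppose an assignment has cost at most $\rho U$ and $\mathrm{Util}\le\frac14+\eta$. Then $t=(4P_h)_{h\in\mathcal V}$ has $t(\mathcal V)\le1+8\eta$, and it satisfies $\Phi$ once every threshold is lowered by $\frac1{4N}$.*

The instance is essentially a tree of clusters, in which each subformula sends a signal: the number of $z$-points that one of its clusters absorbs. An atom is a long chain that repeatedly multiplies the signal by about $2/(2-t(T))$. We insert halving steps so that the signal stays within a factor of two when $t(T)=\theta$. It then dies out when $t(T)$ is slightly smaller. This gives a sharp threshold at any level, with polynomially many points and no new colors.

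The gap $\eta$ is linear in the resolution $1/N$ and does not depend on $\ell$. Each color can thus carry about $\log(1/\epsilon)$ bits, which yields the following bound.

**Theorem 5.2.** *Let $(p,\rho)$ be tight. Under SETH, for every fixed $H\ge17$ and $\delta>0$, no $\rho$-scheme runs in time $O((1/\epsilon)^{H-4-\delta})$, even on instances with $n=O(\epsilon^{-6})$ and $L(U)\ge1/\epsilon$. Unless $\mathrm{FPT}=\mathrm W[2]$, no $\rho$-scheme runs in time $f(H)\,\mathrm{poly}(n,1/\epsilon)$ for a computable $f$.*

Coarse accuracy does not restore polynomial time. Every assignment has additive error at most $H$, and it is hard to do better than half of this.

**Theorem 5.3.** *Let $(p,\rho)$ be tight and fix $\epsilon<1/2$. Unless $\mathrm P=\mathrm{NP}$, no $\rho$-scheme runs in time polynomial in $n$ and $H$ at accuracy $\epsilon$.*

For $\rho=1$, Theorems 5.2 and 5.3 also hold for FCBC with centers chosen among the points (see Lemma A.1).

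## 6 Algorithms Under a Relaxed Cost Bound

The constraints (1) become linear in $(x,\Delta)$ once the cluster sizes are fixed. We do not know the optimal sizes, but at some extra cost we can use those of any other solution.

**Lemma 6.1.** *Let $x$ and $y$ be fractional assignments, possibly to different centers, and let $x$ meet $\Delta$. Some fractional assignment has the centers and cluster sizes of $y$, meets $\Delta$, and costs at most $2\,\mathrm{cost}(x)+\mathrm{cost}(y)$.*

### 6.1 One Linear Program Suffices at Cost $3U$

> **Algorithm 1.** Input: $U$ and a color-blind clustering $x^0$ of cost at most $\alpha U$.
> 1. Minimize $\sum_h\Delta_h$ over $\Delta\ge0$ and fractional assignments $x$, subject to (1), $\mathrm{cost}(x)\le(2+\alpha)U$, and $s_i(x)=s_i(x^0)$ for all $i$.
> 2. Round the solution using Fact 3.1.

**Theorem 6.2.** *Let $L_0$ be the size of the smallest non-empty cluster of $x^0$. For both FABC and FCBC, Algorithm 1 runs in polynomial time and returns a solution of cost at most $(2+\alpha)U$ with $\mathrm{Util}\le\mathrm{OPT}+H/L_0$. In particular, it gives a polynomial-time 3-scheme.*

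For FCBC, take $x^0$ from an $\alpha$-approximation algorithm for color-blind clustering. The cost factor is then that of [9]. The additive error falls from $H(\epsilon+2/L((2+\alpha)U))$ to $H/L(\alpha U)$, and no search is needed.

### 6.2 Any Slack Suffices for $k$-Median and $k$-Means

Let $p\in\{1,2\}$ and $1<\rho<3$. Let $x^0$ send each point to a nearest center, and discard the centers it leaves empty. Let $K$ be the polyhedron of vectors $\Delta$ that are feasible in Algorithm 1 with $\alpha=1$, and put $K_\tau=\{\Delta\in K:\sum_h\Delta_h\le\tau\}$.

Let $\Delta^*$ be the optimal violation vector. We show that the whole scaled copy $(1-\delta)\Delta^*+\delta K$ is fractionally attainable at cost $(1+O(\delta))U$. So it is enough to search a coarse grid adapted to the shape of $K_\tau$.

A *2-spanner* of a compact, full-dimensional set $K'\subset\mathbb R^H$ is a tuple $v_0,\dots,v_H\in K'$ such that every point of $K'$ equals $\sum_ic_iv_i$ with $\sum_ic_i=1$ and all $|c_i|\le2$. One can be found in polynomial time given linear optimization over $K'$. This is the barycentric spanner algorithm of [1], applied to $\{1\}\times K'$.

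> **Algorithm 2.** Set $\delta=(\rho^p-1)/7^p$ and $Q=\lceil H/\delta\rceil$.
> 1. For each multiple $\tau$ of $\epsilon$ with $\min_K\sum_h\Delta_h<\tau\le H+1$, find a 2-spanner $v_0,\dots,v_H$ of $K_\tau$.
> 2. For each spanner, list all vectors $\sum_ic'_iv_i$ in which $c'_1,\dots,c'_H\in[-2,2]$ are multiples of $1/Q$ and $c'_0=1-\sum_{i\ge1}c'_i$.
> 3. For each listed $\Delta$ and each $s\in\{1,\dots,n\}$, solve an LP for a fractional assignment that meets $\Delta$, costs at most $\rho U$, and has all sizes at least $s$.
> 4. Round every solution found, and return the best among these and $x^0$.

**Theorem 6.3.** *For $p\in\{1,2\}$ and $1<\rho<3$, Algorithm 2 is a $\rho$-scheme with running time $O(H/(\rho-1))^H\,\mathrm{poly}(n,1/\epsilon)$.*

We leave open whether the dependence on $H$ can be made polynomial in this range.

## A Omitted Proofs

### A.1 Graph Instances

Our hard instances use the shortest-path metric of a connected bipartite graph. All vertices are points, and one side is the set $S$ of $k$ centers. The *core* of a center consists of the center and its neighbors of degree one. Every center will have at least two such neighbors. A *link* is a set of points of one color, all adjacent to the same two centers and to nothing else. We set $U=1$ if $p=\infty$ and $U=(n-k)^{1/p}$ otherwise.

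An assignment is *local* if it sends every non-center to an adjacent center and every center to a center within distance 2. It is *strictly local* if, in addition, every center is sent to itself.

**Lemma A.1.** *An assignment costs at most $U$ if and only if it is strictly local, so $L(U)$ is at least the size of the smallest core. If $(p,\rho)$ is tight, every assignment of cost at most $\rho U$ is local. Every clustering of cost at most $U$ with at most $k$ centers among the points has center set $S$.*

*Proof.* Non-centers are at odd distance from centers, and distinct centers are at even distance at least 2. This gives the first two statements.

For the third, every point must lie within distance 1 of a chosen center. For $p<\infty$ this holds because at least $n-k$ points pay at least 1 each. Hence each of the $k$ disjoint cores contains a chosen point, and so it contains exactly one. A core has two leaves, so this point is its center. ∎

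### A.2 Proof of Theorem 5.1

Put $M=\Lambda/\eta$, $D=128\,\omega N$ and $\gamma=1/(4N)$. The auxiliary colors have nominal shares $\kappa_a=\frac12$ and $\kappa_b=\kappa_z=\frac14$.

**The centers.** There are four kinds of centers: gates, wires, two anchors, and one depot. Every center has color $a$. A center *has helper $h$* if a link of $4M$ points of color $h$ joins it to the depot. Every gate and wire has a *standard core* of $2\Lambda$, $\Lambda$ and $\Lambda$ points of colors $a$, $b$ and $z$.

A *wire* goes from a tail gate to a head gate, and it has a color $c$ and a rate $\lambda$. It is joined to its tail by a link of $2M$ points of color $z$, called the *output link* of the tail. It is joined to its head by a link of $2\lambda M$ points of color $c$. The types of wires and gates are as follows.

| Wire | $c$ | $\lambda$ | Helpers |
|---|---|---|---|
| full | $a$ | 2 | $\{b\}$ |
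| half | $a$ | 1 | $\{b\}\cup\mathcal V$ |
| cross | $b$ | 1 | $\{a\}$ |

| Gate | Incoming wires | Helpers |
|---|---|---|
| source | none | $\{a,b\}$ |
| $T$-amplifier | one full or one half | $\{b\}\cup T$ |
| OR | two full | $\{b\}$ |
| AND | one full and one cross | none |

**The formula.** An atom $[t(T)\ge\theta]$ becomes a chain of gates $g_0,\dots,g_D$. Gate $g_0$ is a source and the others are $T$-amplifiers. Set $\mu_0=1$. For $r=1,\dots,D$, the wire from $g_{r-1}$ to $g_r$ is full if $2\mu_{r-1}/(2-\theta)<2$, and half otherwise. With $\lambda_r$ its rate, put
$$\mu_r=\frac{\lambda_r\,\mu_{r-1}}{2-\theta}.\tag{2}$$
Since $2/(2-\theta)\in[1,2]$, induction gives $\mu_r\in[1,2)$. Gate $g_D$ represents the atom.

Each internal node of $\Phi$ is represented by an AND or OR gate, with wires coming from the gates that represent its children. The root gate has no output link. It gets $M$ extra degree-one neighbors of color $z$ instead.

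The *signal* of a gate is the amount of its output link that is assigned to it. The signal of the root is $M$. All signals lie in $[0,2M]$.

**Anchors, depot and bounds.** Both anchors have helper set $\mathcal V$. The core of the first has $2M$ points of color $a$ and $M$ of color $z$. The core of the second has $2M$ of color $a$ and $M$ of color $b$.

Let $n_0$ be the number of points outside the core of the depot. That core has $2\Lambda n_0$, $\Lambda n_0$ and $\Lambda n_0$ points of colors $a$, $b$ and $z$.

Set $\beta_h=1/n$ for every color. Set $\alpha_h=\kappa_h+1/\Lambda$ for $h\in\{a,b,z\}$, and $\alpha_h=1/\Lambda$ for $h\in\mathcal V$. The dataset as a whole satisfies these bounds.

**Size.** There are $O(\ell D)$ centers other than the depot, and each accounts for $O(HM)$ points. Hence $n=O(\Lambda\cdot\ell DHM)=O(\ell\Lambda^4)$. The numbers $\mu_r$ are rationals with $O(D\log(2N))$ bits. The graph has at most $2n$ edges, so the instance and its distance matrix can be built in time $O(n^2)$. By Lemma A.1, $L(U)\ge4\Lambda$.

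**Proof of (a).** Put $\kappa_h=t_h/4$ for $h\in\mathcal V$. Call the root of $\Phi$ active. Both children of an active AND node are active, and so is one chosen true child of an active OR node. Every active atom is then true.

Give each active AND or OR gate signal $M$. In the chain of an active atom, give $g_r$ signal $M\mu_r/\mu_D\le2M$. Give all other gates signal 0. We realize these signals by a strictly local fractional assignment.

- A wire whose tail has signal $\sigma$ keeps $u=2M-\sigma$ units of its $z$-link and $\lambda u$ units of its $c$-link. It takes $4\kappa_hu$ units of each helper $h$. For all three wire types, the total is $4u$. This leaves $\lambda\sigma$ units of color $c$ for the head.
- A source, AND or OR gate with signal $\sigma$ takes $2\sigma$, $\sigma$ and $\sigma$ units of colors $a$, $b$ and $z$. Its incoming wires leave exactly the required amounts of their colors, and helpers provide the rest of $a$ and $b$.
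- An amplifier with signal $\sigma>0$ takes $\sigma$ units each of $z$ and $b$. By (2), its incoming wire leaves it $(2-\theta)\sigma$ units of $a$. It takes a further $\theta\sigma$ units from the helpers in $T$, at most $t_h\sigma$ of each color $h$. This is possible because $t(T)\ge\theta$. The total is $4\sigma$. An amplifier with signal 0 takes nothing.
- Each anchor takes $t_hM$ units of each $h\in\mathcal V$, and so has size $4M$.
- The depot takes all remaining helper points.

No center takes more than $4M$ units from a helper link. At each gate and wire, both the standard core and the added mass have share at most $\kappa_h$ of every color $h$. The same bound holds for each anchor. At the depot, shares exceed $\kappa_h$ by at most $1/(4\Lambda)$.

All sizes are at least $4\Lambda$, so Fact 3.1 gives an assignment of cost at most $U$ with $P_h\le\kappa_h+1/\Lambda$ for all $h$. Each lower bound is violated by at most $1/n$. Therefore $\mathrm{Util}\le\kappa(\mathcal V)+H/n=\frac14+H/n$.

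**Proof of (b).** Fix an assignment as in (b). It is local by Lemma A.1. We first show that the anchors keep the auxiliary peaks near their nominal values. Let $E=\sum_{h\in\{a,b,z\}}\max(0,P_h-\kappa_h)$.

**Lemma A.2.** *We have $E+P(\mathcal V)\le\frac14+2\eta$ and $E\le9\eta$.*

*Proof.* Since $\Delta_h\ge\max(0,P_h-\alpha_h)$, we have $E+P(\mathcal V)\le\mathrm{Util}+H/\Lambda\le\frac14+2\eta$.

The cluster of the first anchor has exactly $M$ points of color $z$ and none of color $b$. It has between $2M-1$ and $2M+1$ points of color $a$, because only its own center can leave and only the depot's center can arrive. These points form a share of at least $1-P(\mathcal V)$ of the cluster. Hence
$$P_z\ge(1-P(\mathcal V))\frac M{3M+1},\qquad P_a\ge(1-P(\mathcal V))\frac{2M-1}{3M-1}.$$
The second anchor gives the same bound for $P_b$ as for $P_z$. The three fractions sum to at least $\frac43-\frac1M$, and $\frac1M\le\frac\eta3$. Thus
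$$1+E\ge P_a+P_b+P_z\ge\tfrac43\big(\tfrac34-2\eta+E\big)-\tfrac\eta3=1-3\eta+\tfrac43E,$$
which gives $E\le9\eta$. ∎

In particular, $t(\mathcal V)=4P(\mathcal V)\le1+8\eta$. Put $\nu=300\Lambda=300\eta M$. The next lemma bounds what a cluster needs in order to hold its $z$-points.

**Lemma A.3.** *Let $c\in\{a,b\}$ and $\lambda\in[1,2]$. Suppose the cluster of a gate or wire contains only colors in $\{z,c\}\cup F$, where $P(F)\le\frac{3-\lambda}4+9\eta$. If it has at least $u\in[0,2M]$ points of color $z$, then it has at least $\lambda u-\nu$ link points of color $c$.*

*Proof.* Lemma A.2 gives $P_z\le\frac14+9\eta$. The cluster has size at least $u/P_z$, and the share of $c$ in it is at least $1-P_z-P(F)\ge\frac\lambda4-18\eta$. So the number of points of color $c$ is at least
$$u\,\frac{\lambda-72\eta}{1+36\eta}\ge u(\lambda-144\eta)\ge\lambda u-288\Lambda.$$
At most $2\Lambda$ of them belong to the core. At most 4 are other centers, since a gate or wire shares links with at most 4 centers. The rest are link points. ∎

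*Wires.* Consider a wire whose tail has signal $\sigma$. Apply Lemma A.3 with the wire's color, rate and helper set, and with $u=2M-\sigma$. Lemma A.2 supplies the hypothesis for each type. For a half wire, it gives $P_b+P(\mathcal V)\le\frac14+E+P(\mathcal V)\le\frac12+2\eta$. The only link of color $c$ at the wire leads to its head, and it has $2\lambda M$ points. Therefore
$$\text{the head receives at most }\lambda\sigma+\nu\text{ points of this link.}\tag{3}$$

*AND and OR gates.* Let such a gate have signal $\sigma$, and let the tails of its incoming wires have signals $\sigma_1$ and $\sigma_2$. Apply Lemma A.3 with $u=\sigma$, $c=a$, $F=\{b\}$ and $\lambda=2$. At an AND gate, apply it also with $c=b$, $F=\{a\}$ and $\lambda=1$. In each case, all links of color $c$ at the gate come from its incoming wires. So (3) gives
$$\sigma\le\sigma_1+\sigma_2+2\nu\quad\text{(OR)},\qquad\sigma\le\min(\sigma_1,\sigma_2)+2\nu\quad\text{(AND)}.\tag{4}$$

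*Chains.* Say that a subformula *fails* if it is false at $t$ after all thresholds are lowered by $\gamma$. Consider a failing atom, so that $0\le t(T)<\theta-\gamma$, and let $\sigma_r$ be the signal of $g_r$. For $r\ge1$, Lemma A.3 applies at $g_r$ with $c=a$, $F=\{b\}\cup T$ and $\lambda=2-\theta+\gamma\in[1,2]$. Together with (3), it gives
$$(2-\theta+\gamma)\,\sigma_r\le\lambda_r\sigma_{r-1}+2\nu.$$
Using (2) and $\mu_r\ge1$, we obtain
$$\frac{\sigma_r}{\mu_r}\le\frac{2-\theta}{2-\theta+\gamma}\cdot\frac{\sigma_{r-1}}{\mu_{r-1}}+2\nu\le\Big(1-\frac\gamma2\Big)\frac{\sigma_{r-1}}{\mu_{r-1}}+2\nu.$$
Since $\sigma_0\le2M$, $\mu_D<2$ and $\gamma D/2=16\omega$, it follows that
$$\sigma_D\le4Me^{-16\omega}+\frac{8\nu}\gamma\le\frac M{4\omega}+32N\nu=:B.$$

*The root.* A failing OR node has two failing children, and a failing AND node has at least one. By (4) and induction, a failing subformula of width $w$ and depth $j$ has signal at most $w(B+2j\nu)$. If $\Phi$ failed, then
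$$M\le\omega(B+2N\nu)=\frac M4+34\,\omega N\cdot300\,\eta M=0.76\,M,$$
a contradiction. This proves (b). ∎

### A.3 Proof of Theorem 5.2

We reduce from the problem of deciding whether a graph on $\{1,\dots,q\}$ has a dominating set of size at most $m$. This problem is W[2]-hard in $m$. Under SETH it has no $O(q^{m-\delta})$-time algorithm for any fixed $m\ge3$ and $\delta>0$ [11].

Assume $q\ge16$. Let $\Gamma[u]$ be the closed neighborhood of vertex $u$. Put $N=mq$ and $\mathcal V=\{0,\dots,m\}$, so that $H=m+4$. For $1\le h\le m$ and $0\le v\le N$, define
$$A_{h,v}=\Big[t_h\ge\tfrac{v+1}N\Big]\vee\Big[t(\mathcal V\setminus\{h\})\ge1-\tfrac{v-1}N\Big],$$
omitting an atom if its threshold exceeds 1. Let
$$\Phi=\bigwedge_{u=1}^q\ \bigvee_{h=1}^m\ \bigwedge_{v\in\{0,\dots,N\}\setminus\Gamma[u]}A_{h,v}.$$
With balanced binary trees, $\Phi$ has depth at most $3\lceil\log_2(N+1)\rceil+1\le N$. It has width at most $\omega=2m$ and $\ell\le2N(N+1)$ atoms.

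Build the instance of Theorem 5.1 and run a $\rho$-scheme with $\epsilon=1/(4\Lambda)$. We claim that the output has $\mathrm{Util}\le\frac14+\eta$ if and only if the dominating set exists.

Suppose $v_1,\dots,v_m$ dominate the graph. Set $t_h=v_h/N$ for $h\ge1$, and $t_0=1-\sum_{h\ge1}t_h\ge0$. Then $A_{h,v}$ holds for every $v\ne v_h$, so $t$ satisfies $\Phi$. By part (a) and $n\ge L(U)\ge4\Lambda$, the output has
$$\mathrm{Util}\le\frac14+\frac H{4\Lambda}+H\Big(\frac1{4\Lambda}+\frac2{4\Lambda}\Big)=\frac14+\eta.$$

Conversely, suppose the output has $\mathrm{Util}\le\frac14+\eta$, and take $t$ from part (b). Let $v_h$ be an integer nearest to $Nt_h$. Since $8\eta N<\frac14$, we have $v_h\in\{0,\dots,N\}$. If $A_{h,v}$ holds with lowered thresholds, then
$$Nt_h\ge v+\tfrac34\qquad\text{or}\qquad Nt_h\le v-\tfrac34+8\eta N<v-\tfrac12.$$
In either case $v_h\ne v$. So for every $u$, some $v_h$ lies in $\Gamma[u]$. The values $v_h$ that are vertices therefore form a dominating set, and the claim follows.

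We have $1/\epsilon=O(m^3q)$, $L(U)\ge1/\epsilon$ and $n=O(\ell\Lambda^4)=O(\epsilon^{-6})$. The reduction is polynomial and $H=m+4$, which proves the W[2] statement. For fixed $m\ge13$, the reduction takes time $O(q^{12})$. A scheme with running time $O((1/\epsilon)^{H-4-\delta})$ would then solve the dominating set problem in time $O(q^{12}+q^{m-\delta})$, contradicting SETH. ∎

A scheme as in Theorem 4.1 takes time $O((1/\epsilon)^{e(H)+6c})$ on these instances. This gives $e(H)\ge H-4-6c$.

### A.4 Proof of Theorem 5.3

Fix an integer $r$ with $6/r<\frac12-\epsilon$. Consider $r$-uniform hypergraphs on $q$ vertices. By [8], for every $\delta>0$ it is NP-hard to distinguish those with a vertex cover of size at most $(\frac1{r-1}+\delta)q$ from those whose covers all have size at least $(1-\delta)q$. We take $\delta=1/r$ and may assume that $q$ is large.

We build a graph instance whose colors are the $q$ vertices and white. For each edge $e$, choose a vertex $v_e\in e$ and create:

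- a center $(e,u)$ for each $u\in e\setminus\{v_e\}$, with a core of $q$ white points;
- $2r^2q$ *tokens* of color $v_e$, each adjacent to these $r-1$ centers;
- for each such $u$, a link of $2r^3q$ points of color $u$ between $(e,u)$ and a common depot.

The core of the depot is white, and it is $r$ times as large as the rest of the instance. All lower bounds are $1/n$. The upper bound is $1/r$ for each vertex and $1-1/n$ for white. By Lemma A.1, $L(U)\ge q$.

Suppose $Y$ is a cover with $|Y|\le3q/r$. If $v_e\notin Y$, choose $u\in e\cap Y$, and send both the tokens of $e$ and the link of $(e,u)$ to $(e,u)$. If $v_e\in Y$, send the tokens to any adjacent center. Send all other links to the depot, and keep every core at its center. Every vertex outside $Y$ now has peak at most $1/r$. Hence $\mathrm{OPT}\le|Y|+1+q/n\le3q/r+2$.

Now suppose every cover has size at least $(1-1/r)q$, and take any local assignment. For each edge $e$, some center $(e,u)$ receives at least $2rq$ tokens. It has at most $q+r\le2q$ white points, and its other points have color $v_e$ or $u$. Thus $P_{v_e}+P_u\ge1-1/r$. The vertices with peak at least $\frac12-\frac1r$ therefore form a cover, and
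$$\mathrm{Util}\ge\Big(1-\frac1r\Big)\Big(\frac12-\frac2r\Big)q\ge\Big(\frac12-\frac3r\Big)q.$$

The gap between the two cases is at least $(\frac12-\frac6r)q-2$. For large $q$, this exceeds the error bound $(q+1)(\epsilon+2/q)$ of a $\rho$-scheme. The output of the scheme is local, so it distinguishes the cases. ∎

### A.5 Proof of Lemma 6.1

Choose a point $J$ uniformly at random. Then choose, in turn:

- a center $I$ of $x$, with probability $x_{IJ}$;
- a point $J'$, with probability $x_{IJ'}/s_I(x)$;
- a center $I'$ of $y$, with probability $y_{I'J'}$.

Define $x'_{i'j}=\Pr[I'=i'\mid J=j]$. The pairs $(I,J)$ and $(I,J')$ have the same distribution. So $J'$ is uniform, and $s_{i'}(x')=n\Pr[I'=i']=s_{i'}(y)$.

Given $I$, the variables $J$ and $I'$ are independent. Hence the share of color $h$ in a non-empty cluster $i'$ of $x'$ is
$$\Pr[J\in\mathcal C^h\mid I'=i']=\sum_i\Pr[I=i\mid I'=i']\,\Pr[J\in\mathcal C^h\mid I=i].$$
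This is a convex combination of the shares of $h$ under $x$, so $x'$ meets $\Delta$.

Finally, $d(J,I')\le d(J,I)+d(I,J')+d(J',I')$. Take $L^p$ norms and multiply by $n^{1/p}$. This gives $\mathrm{cost}(x')\le2\,\mathrm{cost}(x)+\mathrm{cost}(y)$, also for $p=\infty$. ∎

### A.6 Proof of Theorem 6.2

With the sizes fixed, the constraints (1) are linear in $(x,\Delta)$. The cost bound is a linear constraint for $p<\infty$ and a restriction on the support for $p=\infty$. So Step 1 is an LP.

Apply Lemma 6.1 to an optimal solution and $y=x^0$. It shows that this LP has value at most $\mathrm{OPT}$. The prescribed sizes are integers, so rounding moves each share by at most $1/L_0$.

For FABC, let $x^0$ be a nearest-center assignment. It costs at most $U$, so we may take $\alpha=1$, and $L_0\ge L(U)$. ∎

### A.7 Proof of Theorem 6.3

The set $K$ is closed upward, so each $K_\tau$ in Step 1 is compact and full-dimensional. Optimizing a linear function over it is an LP. Step 3 solves at most $n(4Q+1)^H(H+1)/\epsilon$ LPs, and $Q=O(H/(\rho-1))$. This gives the running time. Every candidate output costs at most $\rho U$.

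If $L(U)=1$, then $x^0$ already meets the guarantee, since $\mathrm{Util}\le H$. So assume $L(U)\ge2$. Let $x^*$ be an optimal assignment, with violation vector $\Delta^*$.

Change $x^*$ into $x^0$ one point at a time. The cost never increases, so no cluster ever has size 1. Hence $x^*$ and $x^0$ have the same non-empty clusters. In particular, every retained center has size at least $L(U)$ under $x^*$.

Lemma 6.1 gives $\Delta^*\in K$. Consider the value of $\tau$ with $\mathrm{OPT}<\tau\le\mathrm{OPT}+\epsilon$. Write $\Delta^*=\sum_ic_iv_i$ in the spanner of $K_\tau$, with $\sum_ic_i=1$ and $|c_i|\le2$. For $i\ge1$, round $(1-\delta)c_i$ up to a multiple $c'_i$ of $1/Q$, which lies in $[-2,2]$. Put $c'_0=1-\sum_{i\ge1}c'_i$.

The differences $c'_i-(1-\delta)c_i$ sum to $\delta$. They are all non-negative, since the one with $i=0$ is at least $\delta-H/Q\ge0$. So Step 2 lists a vector
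$$\Delta=(1-\delta)\Delta^*+\delta\Delta'\qquad\text{with}\qquad\Delta'\in\mathrm{conv}(v_0,\dots,v_H)\subseteq K_\tau.$$
This vector is non-negative, and $\sum_h\Delta_h\le\tau$.

By the definition of $K$, some fractional assignment of cost at most $3U$ meets $\Delta'$. Lemma 6.1 with $y=x^*$ turns it into a fractional assignment $x'$ that meets $\Delta'$, has the sizes of $x^*$, and costs at most $7U$.

Because the sizes agree, the mixture $(1-\delta)x^*+\delta x'$ meets $\Delta$. The $p$-th power of its cost is at most $(1+7^p\delta)U^p=(\rho U)^p$, and all of its sizes are at least $L(U)$. Thus the LP of Step 3 is feasible for this $\Delta$ and $s=L(U)$.

Any solution of that LP rounds to an assignment whose sizes are at least $L(U)$. By Fact 3.1, this assignment has
$$\mathrm{Util}\le\tau+\frac{2H}{L(U)}\le\mathrm{OPT}+H\Big(\epsilon+\frac2{L(U)}\Big).\qquad∎$$
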